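# The Price of Well-Posedness: Exponential Lower Bounds for Interval Reachability of Implicit Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove size lower bounds for implicit neural networks (INNs) whose robustness is certified by interval reachability analysis. These certificates are equilibria of monotone feedback systems that may converge arbitrarily slowly, so lower bounds for feedforward computation do not apply to them. We first extend the approximation method of circuit complexity to real-valued monotone circuits with feedback and a unique equilibrium. For every small $\epsilon>0$, we then construct a classification task in dimension $r$ that a polynomial-size ReLU network solves with $\ell_\infty$ robustness radius $1/2-\epsilon$. On this task, no well-posed embedded network of size $2^{r^\gamma}$, where $\gamma=\gamma(\epsilon)>0$, certifies radius $\epsilon$ with accuracy above $1/2+o(1)$. The bound is independent of weights, activation functions and contraction rates, and it survives exponentially many input partitions. For ReLU activations, it covers every invariant-box certificate of every well-posed INN. Finally, we show that well-posedness is the cause: polynomial-size weight-tied networks, iterated from a fixed initial state, reproduce any given ReLU network with nearly tight interval bounds.

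## I. Introduction

An implicit neural network (INN) defines its hidden state as the solution of a fixed-point equation [3], [4]. To make the model meaningful, one constrains the weights so that this solution is unique, by contraction [4] or by operator monotonicity [5], [6]. Davydov, Jafarpour, Abate, Bullo and Coogan [1], [2] certify the robustness of such a network by embedding it in a monotone system of twice the dimension, whose equilibrium encloses all reachable states. Their method contains interval bound propagation (IBP) for feedforward neural networks (FFNNs) [7] and sharpens IBP for equilibrium models [8]. Their experiments suggest that implicit networks are easier to certify than feedforward ones.

*Problem statement and motivation.* We consider two questions raised by this comparison: (i) can every robust classifier of moderate size be replaced by an INN of moderate size whose robustness intervals can certify, and (ii) are the two readings of an INN in [1], as an equation and as an infinitely deep weight-tied network, equally powerful for certification?

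For FFNNs, interval-certified networks are universal approximators, but the constructions have exponential size [9] and such networks are computationally hard to find [10]. Perfectly tight interval certification is impossible already for three data points [11]. In practice, the remaining conservatism is reduced by partitioning the input set [12].

Size lower bounds come from circuit complexity. Ikenmeyer et al. [13] related three-valued evaluation of Boolean circuits, the discrete analogue of IBP, to monotone circuits. These can be exponentially larger than general circuits [14]. Razborov's approximation method [15] gives monotone lower bounds, which Pudlák [16] and Haken and Cook [17] extended to real-valued gates. Thus a price for certifying feedforward networks is to be expected. Cycles in monotone *Boolean* circuits are also understood [18], [19], since such a circuit with $s$ gates settles within $s$ rounds.

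For real-valued feedback, none of these arguments applies. An embedded network can contract arbitrarily slowly, and the errors of the approximation method accumulate when it is unrolled. Slow convergence does not make a certificate impractical, because fixed points of $\ell_\infty$ contractions can be computed much faster than by iteration [20], [21]. Moreover, the obstacle is real: with a fixed initial state, $2r$ monotone gates in a loop compute every monotone Boolean function of $r$ variables (Remark 4.3).

*Contributions.* We answer both questions negatively. We first prove an exponential lower bound for monotone real circuits with feedback, assuming only that the equilibrium is unique. The idea is to approximate the gates by an order-preserving operator and to take a Tarski fixed point of the approximated circuit. Each gate is then charged for its error once, however slowly the circuit converges.

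Next, we show that two classes of certificates are computed by such circuits: well-posed embedding systems, which include the method of [1], and arbitrary invariant boxes of well-posed ReLU networks. Applying the circuit bound along a tower of algebraic varieties, we obtain a task whose classes are as far apart as possible, but on which neither class of certificates does noticeably better than chance at a prescribed small radius.

Lastly, we show that the price in size disappears for weight-tied networks with a fixed initial state, whose limiting equation is not required to have a unique solution.

## II. Mathematical Preliminary

Vectors are ordered componentwise, and *monotone* means nondecreasing in every argument. A *box* is a product of compact intervals, its *sides*, which may be single points. The *ball* of radius $\epsilon$ around $x$ is its closed $\ell_\infty$ ball intersected with $[0,1]^r$. For a matrix $W$, let $[W]^+=\max(W,0)$ and $[W]^-=\min(W,0)$. The Metzler part $\lceil W\rceil$ keeps the diagonal and the positive entries of $W$, and $\lfloor W\rfloor=W-\lceil W\rceil$. Subsets are identified with their indicator vectors. A *$p$-random* subset contains each element independently with probability $p$. Logarithms have base 2.

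Tarski's theorem [22] states that a monotone self-map of a complete lattice has a fixed point. Suppose that a monotone self-map $G$ of a box has a unique fixed point $v^*$. Applying the theorem to the parts of the box below and above $v$ gives
$$G(v)\le v\ \Rightarrow\ v^*\le v,\qquad v\le G(v)\ \Rightarrow\ v\le v^*. \tag{2.1}$$

For $\kappa>1$, a random set $\mathbf M$ is *$\kappa$-spread* if $\Pr[T\subseteq \mathbf M]\le\kappa^{-|T|}$ for every $T$. We use the spread lemma [23], [24] in the form [25, Theorem 1.2]. It provides an absolute constant $K_0\ge1$ such that, if $\mathbf M$ is $\kappa$-spread, $|\mathbf M|\le r$ with $r\ge2$, and $p\ge K_0(\log r)/\kappa$, then a $p$-random set contains a member of the support of $\mathbf M$ with probability at least $0.9$. Taking the union of $w\lceil\log r\rceil$ independent trials gives the following version, with $K=2K_0$.

**Lemma 2.1 (Spread lemma).** *Let $r\ge4$ and $w\ge1$ be integers, $p\in(0,1]$, and $\kappa=Kw(\log r)^2/p$. If $\mathbf M$ is a $\kappa$-spread subset of a set with at most $r$ elements, then a $p$-random subset contains a member of the support of $\mathbf M$ with probability at least $1-r^{-3w}$.*

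## III. Implicit Neural Networks and Interval Certificates

Consider the INN
$$z=\sigma(Wz+Ux+b),\qquad y=Cz+c, \tag{3.1}$$
with $x\in[0,1]^r$, $z\in\mathbb R^n$ and $y\in\mathbb R$. It is *well-posed* if it has exactly one solution $z^*(x)$ for every $x$. It then classifies $x$ by the sign of $f(x)=Cz^*(x)+c$. The embedding map of [1] is
$$\mathsf N^{\rm E}(\underline z,\overline z,\underline x,\overline x)=\sigma\big(\lceil W\rceil\underline z+\lfloor W\rfloor\overline z+[U]^+\underline x+[U]^-\overline x+b\big),$$
and the embedded network is
$$\underline z=\mathsf N^{\rm E}(\underline z,\overline z,\underline x,\overline x),\quad \overline z=\mathsf N^{\rm E}(\overline z,\underline z,\overline x,\underline x),\quad \overline y=[C]^+\overline z+[C]^-\underline z+c. \tag{3.2}$$
Our first class of certificates retains only the qualitative features of (3.2).

**Definition 3.1 (Well-posed embedding system).** Let $f:[0,1]^r\to\mathbb R$. An equation $v=G(v,\underline x,\overline x)$ in $v\in\mathbb R^s$ is a *well-posed embedding system* for $f$ with $s$ gates if:

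(i) $G$ is monotone in $(v,-\underline x,\overline x)$, and each component depends on at most four scalar arguments;

(ii) for every box $X=[\underline x,\overline x]\subseteq[0,1]^r$ there is exactly one solution $v^*(X)$, and $X\subseteq X'$ implies $v^*(X)\le v^*(X')$;

(iii) $f(x)\le v_s^*(X)$ for all $x\in X$.

The system *certifies* $X$ if $v^*_s(X)<0$.

**Remark 3.2 (Scope of the definition).**

(i) Gates need not be continuous. Condition (ii) holds whenever iteration of $G$ converges, from every initial state, to one fixed point.

(ii) Suppose, as in [1], that $\sigma$ is diagonal with slopes in $[0,1]$ and that $W_{ii}+\sum_{j\ne i}|W_{ij}|\eta_j/\eta_i<1$ for all $i$ and some positive vector $\eta$. Then (3.2) gives a well-posed embedding system with at most $3n(n+r)$ gates. Indeed, use the variables $(\overline z,-\underline z)$ and average each equation with the identity, with step $\alpha=(1-\min_i[W_{ii}]^-)^{-1}$. The averaged map is monotone, and it is a contraction by [1, Theorem 5.1]. It remains to give each partial sum its own gate.

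(iii) IBP on an FFNN is another example. So is IBP on an INN with max-pooling or sorting activations and $\|W\|_\infty<1$. Auxiliary states and other decomposition functions are allowed whenever the definition is met.

A network can be well-posed while (3.2) is not, as may happen for the models of [5], [6]. Our second class covers this case.

**Definition 3.3 (Invariant box).** A box $[\underline z,\overline z]$ is *invariant* for $X=[\underline x,\overline x]$ if
$$\underline z\le\mathsf N^{\rm E}(\underline z,\overline z,\underline x,\overline x),\qquad \mathsf N^{\rm E}(\overline z,\underline z,\overline x,\underline x)\le\overline z.$$
The box $X$ is *certified* if some invariant box has $[C]^+\overline z+[C]^-\underline z+c<0$.

Both definitions concern the negative class. For a distribution of labeled points, we define *certified accuracy at radius $\epsilon$ with $N$ boxes* generously. A negative point counts if its ball is covered by at most $N$ certified boxes, which may depend on the point. A positive point counts whenever $f>0$ on its ball, with no certificate required.

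Finally, a *weight-tied network* iterates $z^{t+1}=\mathrm{ReLU}(Wz^t+Ux+b)$ from $z^0=0$ and outputs $Cz^t+c$. Its IBP bounds are obtained by applying interval arithmetic at each step, from $\underline z^0=\overline z^0=0$.

**Theorem 3.4 (The price of well-posedness).** *Let $\epsilon=1/\ell$ for an integer $\ell\ge4$. There is $\gamma>0$ and, for infinitely many $r$, a distribution on $[0,1]^r\times\{-1,1\}$ with equally likely labels, such that:*

*(i) a ReLU FFNN of size $r^{O(1)}$ has the correct sign on the ball of radius $1/2-\epsilon$ around every data point;*

*(ii) for every function $f$ and every well-posed embedding system for $f$ with at most $2^{r^\gamma}$ gates, the certified accuracy at radius $\epsilon$ with $2^{r^\gamma}$ boxes is at most $1/2+r^{-\gamma}$;*

*(iii) the same bound holds for invariant-box certificates of every well-posed ReLU INN with at most $2^{r^\gamma}$ neurons;*

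*(iv) a weight-tied ReLU network with $r^{O(1)}$ neurons has IBP bounds that become constant after finitely many layers and then certify the correct sign, at radius $1/2-\epsilon$, at every data point.*

Parts (i)–(iii) are proved in Section VI and part (iv) in Section VII.

## IV. Monotone Circuits with Feedback

In this section, we prove the circuit lower bound behind Theorem 3.4.

**Definition 4.1 (Well-posed circuit).** Let $\Gamma$ be a finite set. A *monotone feedback circuit* with $s$ gates is a monotone map $G:\mathcal V\times\{0,1\}^\Gamma\to\mathcal V$, where $\mathcal V\subset\mathbb R^s$ is a box and each component of $G$ depends on at most four scalar arguments. It is *well-posed* if $G(\cdot,\xi)$ has a unique fixed point $v^*(\xi)$ for every $\xi$. It then *computes* $h(\xi)=v_s^*(\xi)$.

We freely introduce gates for intermediate results, such as partial sums and maxima. The range of such a gate is determined by the ranges of its arguments, and the equilibria are unaffected.

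**Theorem 4.2 (Lower bound with feedback).** *Let $r\ge4$ and $w\ge1$ be integers and let $|\Gamma|\le r$. Let $p\in(0,1]$ and $\tau>0$ satisfy $\delta:=K\tau w(\log r)^2\le1/4$. Let $\mathbf B\subseteq\Gamma$ be $p$-random, and let $\mathbf A\subseteq\Gamma$ be any random set with*
$$\Pr[T\subseteq\mathbf A]\le(\tau p)^{|T|}\qquad\text{whenever }|T|\le4w. \tag{4.1}$$
*If $h$ is computed by a well-posed circuit with at most $2^w$ gates, then*
$$\Pr[h(\mathbf A)\ge0]\le\Pr[h(\mathbf B)\ge0]+\delta+2^{1-w}.$$

**Remark 4.3 (Strength and sharpness).**

(i) Consider Andreev's function [26], which asks whether a subset of $\mathbb F_q^2$ contains the graph of a polynomial of degree less than $4w$. Take $r=q^2$, $p=1/2$, $\tau=2/q$ and $w=\lfloor q/(8K\log^2r)\rfloor$. A random graph $\mathbf A$ satisfies (4.1), while $\mathbf B$ contains a graph with probability at most $q^{4w}2^{-q}=o(1)$. Hence well-posed circuits for this function need $2^{\Omega(\sqrt r/\log^2r)}$ gates. The exponent is within a logarithmic factor of the bound in [27] for Boolean circuits without feedback.

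(ii) Uniqueness cannot be replaced by a choice of initial state. Write any monotone Boolean function as a conjunction of clauses $C_0,\dots,C_{N-1}\subseteq\Gamma$, and put $C_N=\emptyset$. On $[0,N]$, consider
$$v=\max_{e\in\Gamma}\big(\lfloor v\rfloor+\xi_e\mathbf 1[e\in C_{\lfloor v\rfloor}]\big).$$
Each term is a monotone gate in $(v,\xi_e)$. The equilibria are the indices of the violated clauses, so iteration from $0$ reaches $N$ exactly when the function equals one. This takes at most $2r$ gates. The use of real gates as lookup tables goes back to Rosenbloom [28].

For the rest of the section, we work under the hypotheses of Theorem 4.2. A monotone function $g:\{0,1\}^\Gamma\to\mathbb R$ is *$k$-local* if every $\xi$ has a subset $T$ with $|T|\le k$ and $g(T)=g(\xi)$. Put $\zeta=r^{-3w}$ and define, for monotone $g$,
$$\theta_g(T)=\max\{t:\Pr[g(T\cup\mathbf B)<t]\le\zeta\},\qquad \widetilde g(\xi)=\max_{T\subseteq\xi,\ |T|\le w}\theta_g(T).$$
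This is a real-valued, single-step variant of the probabilistic closure in [27].

**Lemma 4.4 (Order-preserving approximation).** *For monotone $g$ and $g'$, the following statements hold:*

*(i) $\widetilde g$ is monotone and $w$-local, its values are values of $g$, and $g\le g'$ implies $\widetilde g\le\widetilde{g'}$;*

*(ii) $\Pr[\widetilde g(\mathbf B)>g(\mathbf B)]\le(r+1)^w\zeta$;*

*(iii) if $g$ is $4w$-local and $\mathcal E$ is a family of sets with $\mu=\Pr[\mathbf A\in\mathcal E]>0$, then there are $A\in\mathcal E$ and $T\subseteq A$ with $\delta^{|T|}\ge\mu$ and $\theta_g(T)\ge g(A)$;*

*(iv) if $g$ is $4w$-local, then $\Pr[\widetilde g(\mathbf A)<g(\mathbf A)]<\delta^w$.*

*Proof.* Regarding part (i), $\theta_g(T)$ is a quantile of $g(T\cup\mathbf B)$. It is therefore a value of $g$, and it is nondecreasing in $g$. Monotonicity of $\widetilde g$ is immediate, and a maximizing $T$ witnesses its locality.

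Regarding part (ii), the event implies $g(T\cup\mathbf B)<\theta_g(T)$ for some $T$ with $|T|\le w$. There are at most $(r+1)^w$ such sets, and each contributes probability at most $\zeta$.

Regarding part (iii), list the members of $\mathcal E$ of positive probability as $A_1,\dots,A_N$, with $g(A_1)\ge\dots\ge g(A_N)$. Choose $M_j\subseteq A_j$ with $|M_j|\le4w$ and $g(M_j)=g(A_j)$, and define
$$\lambda_k(T)=\sum_{j\le k:\ T\subseteq M_j}\Pr[\mathbf A=A_j].$$
Let $\kappa$ be as in Lemma 2.1, so that $\kappa\tau p=\delta$. Call $(k,T)$ *heavy* if $\lambda_k(T)\ge\mu\kappa^{-|T|}$. The pair $(N,\emptyset)$ is heavy. Take the smallest $k$ that occurs in a heavy pair, and then an inclusion-maximal $T$ for this $k$.

Minimality of $k$ gives $T\subseteq M_k\subseteq A_k$. In particular $|T|\le4w$, so (4.1) yields
$$\mu\kappa^{-|T|}\le\lambda_k(T)\le(\tau p)^{|T|},$$
that is, $\mu\le\delta^{|T|}$.

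Now draw $j$ from $\{j\le k:T\subseteq M_j\}$ with probability proportional to $\Pr[\mathbf A=A_j]$. For nonempty $S$ disjoint from $T$, maximality of $T$ gives
$$\Pr[S\subseteq M_j\setminus T]=\frac{\lambda_k(T\cup S)}{\lambda_k(T)}<\kappa^{-|S|}.$$
Thus $M_j\setminus T$ is $\kappa$-spread. By Lemma 2.1, with probability at least $1-\zeta$, the set $T\cup\mathbf B$ contains some $M_j$ with $j\le k$. In that case $g(T\cup\mathbf B)\ge g(A_j)\ge g(A_k)$. Hence $\theta_g(T)\ge g(A_k)$.

Regarding part (iv), let $\mathcal E=\{A:\widetilde g(A)<g(A)\}$. If $\mu\ge\delta^w$, part (iii) gives $A\in\mathcal E$ and $T\subseteq A$ with $|T|\le w$ and $\theta_g(T)\ge g(A)$. Then $\widetilde g(A)\ge g(A)$, a contradiction. ∎

*Proof of Theorem 4.2.* The monotone maps $u:\{0,1\}^\Gamma\to\mathcal V$ form a complete lattice under the pointwise order. For such $u$, let $g_i^u(\xi)=G_i(u(\xi),\xi)$. By Lemma 4.4(i),
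$$u\mapsto\big(\widetilde{g_1^u},\dots,\widetilde{g_s^u}\big)$$
is a monotone self-map of this lattice. Let $u$ be a fixed point, which exists by Tarski's theorem.

Every $u_i$ is $w$-local, and every input coordinate is $1$-local. Given $\xi$, take the union of the locality witnesses for the arguments of $G_i$. By monotonicity, each argument has the same value on this union as on $\xi$. Hence $g_i^u$ is $4w$-local.

By Lemma 4.4(iv), the inequality $G(u(\mathbf A),\mathbf A)\le u(\mathbf A)$ fails with probability at most $s\delta^w\le2^{-w}$. By Lemma 4.4(ii), the inequality $u(\mathbf B)\le G(u(\mathbf B),\mathbf B)$ fails with probability at most $s(r+1)^w\zeta$. Well-posedness now enters through (2.1), which gives
$$\Pr[u_s(\mathbf A)<h(\mathbf A)]\le2^{-w},\qquad \Pr[u_s(\mathbf B)>h(\mathbf B)]\le(2r+2)^w\zeta.$$

We may assume $\Pr[h(\mathbf A)\ge0]>\delta+2^{-w}$. Then $\mathcal E=\{A:u_s(A)\ge0\}$ has probability greater than $\delta$. Lemma 4.4(iii), applied to $u_s$ and $\mathcal E$, must return $T=\emptyset$. Hence $\Pr[u_s(\mathbf B)<0]\le\zeta$, and
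$$\Pr[h(\mathbf B)<0]\le\big(1+(2r+2)^w\big)r^{-3w}\le2^{-w}.$$
This proves the theorem. ∎

## V. Interval Certificates as Feedback Circuits

In this section, we show that both classes of certificates are computed by well-posed circuits. For boxes $X\subseteq X'\subseteq[0,1]^r$ and $\xi\in\{0,1\}^r$, let $X[\xi]$ be the box that takes side $e$ from $X'$ if $\xi_e=1$ and from $X$ otherwise.

**Definition 5.1 (Complexity of a family of boxes).** A family $\mathcal C$ of boxes in $[0,1]^r$ has *complexity at most $s$* if it is closed under taking sub-boxes and, for all $X\subseteq X'$, some well-posed circuit with at most $s$ gates computes a function $h$ with
$$h(\xi)<0\iff X[\xi]\in\mathcal C.$$

**Theorem 5.2 (Complexity of certificates).** *In each of the following cases, $f<0$ on every certified box, and the certified boxes form a family of the stated complexity:*

*(i) at most $s$, for a well-posed embedding system with $s$ gates;*

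*(ii) at most $30n^2(n+r)$, for invariant boxes of a well-posed ReLU INN with $n$ neurons.*

*Proof.* Regarding part (i), soundness and closure under sub-boxes follow from Definition 3.1. Let $\mathcal V=[v^*(X),v^*(X')]$. For $v\in\mathcal V$,
$$v^*(X)=G(v^*(X),X)\le G(v,X[\xi])\le G(v^*(X'),X')=v^*(X').$$
So $(v,\xi)\mapsto G(v,X[\xi])$ is a circuit on $\mathcal V$ whose unique equilibrium is $v^*(X[\xi])$.

Regarding part (ii), the embedded network may have many equilibria or none. We replace it by a cascade of concave systems, each of which has exactly one.

*Step 1: normalization.* If $W_{ii}<0$, then
$$t\ge\mathrm{ReLU}(W_{ii}t+a)\iff t\ge\mathrm{ReLU}\big(a/(1-W_{ii})\big),$$
and the same holds with $\le$. We may therefore set $W_{ii}$ to zero and divide the rest of row $i$ of $W,U,b$ by $1-W_{ii}$. This changes neither the solutions nor the invariant boxes.

Now $\lceil W\rceil=[W]^+$. For every $x$ in the input box, the map $z\mapsto\mathrm{ReLU}(Wz+Ux+b)$ sends an invariant box into itself. By Brouwer's theorem and well-posedness, that box contains $z^*(x)$. This proves soundness. Invariance is preserved when the input box shrinks, which gives closure under sub-boxes.

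*Step 2: a concave description.* Fix $X\subseteq X'$ and $x^0\in X$, and put $v^0=(z^*(x^0),-z^*(x^0))$. For $v=(\overline z,-\underline z)\in\mathbb R^{2n}$ and $X[\xi]=[\underline x,\overline x]$, define
$$\phi(v,\xi)=\begin{bmatrix}[W]^+\overline z+[W]^-\underline z+[U]^+\overline x+[U]^-\underline x+b\\ -\mathsf N^{\rm E}(\underline z,\overline z,\underline x,\overline x)\end{bmatrix},\qquad y(v)=[C]^+\overline z+[C]^-\underline z+c.$$
Both maps are monotone, and $\phi$ is continuous and concave in $v$. Every invariant box contains $z^*(x^0)\ge0$, so the constraint $\overline z\ge0$ is automatic. Hence $v$ describes an invariant box exactly when
$$v\ge v^0\quad\text{and}\quad\phi(v,\xi)\le v.$$

For each certified $X[\xi]$, choose such a vector $v^\xi$ with $y(v^\xi)<0$. Choose $R$ larger than all entries of $v^0$ and of the vectors $v^\xi$, and choose $\beta>0$ with $y(v^\xi)<-\beta$ for all of them. If $X[\xi]$ is not certified, then $\max_i(\phi_i(v,\xi)-v_i)$ is positive on the compact set
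$$\mathcal Z=\{v:\ v^0\le v\le R\mathbf 1,\ y(v)\le-\beta\}.$$
Fix $\eta\in(0,1)$ strictly below all these positive values, for all uncertified $\xi$.

*Step 3: the cascade.* Let $L=4n+2$ and $\psi_i^k(v)=\min\{\phi_i(v,\xi),R+1\}-\eta/k$. For $k=1,\dots,L$, introduce variables $v_i^k\in[v_i^0,R+1]$ and equations
$$v_i^k=\begin{cases}\max\{v_i^{k-1},\ \psi_i^k(v^{k-1})\}&\text{if }v_i^{k-1}=v_i^0,\\ \max\{v_i^{k-1},\ \psi_i^k(v^{k-1}),\ \psi_i^k(v^k)\}&\text{if }v_i^{k-1}>v_i^0.\end{cases} \tag{5.1}$$
The right side is a monotone gate in $v_i^{k-1}$, $\phi_i(v^{k-1},\xi)$ and $\phi_i(v^k,\xi)$. The output is
$$h(\xi)=\max\{y(v^L)+\beta,\ \max_i v_i^L-R\}.$$
Each evaluation of $\phi$ takes at most $2n(n+r)$ gates. The total is at most $2n(L+1)(n+r+1)+4n+1\le30n^2(n+r)$.

*Step 4: well-posedness.* Let $I_k=\{i:v_i^k>v_i^0\}$. We show by induction that stage $k$ has a unique solution and that

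(a) $v_i^k\le\psi_i^k(v^k)$ for $i\in I_k$, with equality for $i\in I_{k-1}$;

(b) $v^k\le v^\xi$ if $X[\xi]$ is certified.

At $k=0$ we have $I_0=\emptyset$ and $v^0\le v^\xi$. For $k\ge1$, a solution $u$ of (5.1) exists by Tarski's theorem, and $u\ge v^{k-1}$. Its entries outside $I_{k-1}$ are given explicitly. For $i\in I_{k-1}$, the induction hypothesis gives
$$v_i^{k-1}\le\psi_i^{k-1}(v^{k-1})<\psi_i^k(v^{k-1})\le\psi_i^k(u), \tag{5.2}$$
so $u_i=\psi_i^k(u)$. For $i\notin I_{k-1}$ with $u_i>v_i^0$, we have $u_i=\psi_i^k(v^{k-1})\le\psi_i^k(u)$. This proves (a).

We next use the classical comparison argument for concave operators [29]. Suppose that $v\ge v^{k-1}$ satisfies $v_i\ge u_i$ outside $I_{k-1}$ and $v_i\ge\psi_i^k(v)$ on $I_{k-1}$. Let $t\in[0,1]$ be the largest number with $u^t:=(1-t)v^{k-1}+tu\le v$. If $t<1$, then concavity and (5.2) give, for $i\in I_{k-1}$,
$$v_i\ge\psi_i^k(u^t)\ge(1-t)\psi_i^k(v^{k-1})+tu_i>u_i^t.$$
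The other coordinates do not constrain $t$, so $t$ could be increased. Hence $t=1$ and $u\le v$. Taking $v$ to be any other solution, and then exchanging roles, proves uniqueness. Taking $v=v^\xi$ proves (b).

*Step 5: correctness.* If $X[\xi]$ is certified, then (b) gives $h(\xi)<0$.

Conversely, suppose $h(\xi)<0$. The $2n+2$ nested sets $I_0,I_2,\dots,I_L$ cannot all be distinct, so $I_{k-1}=I_{k+1}$ for some $k$. On this set, $v_i^k=\psi_i^k(v^k)$. Outside it, $v_i^k=v_i^{k+1}\ge\psi_i^{k+1}(v^k)$. Since $v^k\le v^L$, we have $v^k\in\mathcal Z$ and
$$\min\{\phi_i(v^k,\xi),R+1\}\le v_i^k+\eta<R+1\quad\text{for all }i.$$
Thus $\max_i(\phi_i(v^k,\xi)-v_i^k)\le\eta$. By the choice of $\eta$, the box $X[\xi]$ is certified. ∎

## VI. Robust vs. Certifiably Robust Networks

In this section, we construct the task of Theorem 3.4. A positive input equals one on an algebraic curve, while a negative input vanishes outside a set in general position. Intermediate values conceal this difference from interval analysis, one level at a time.

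### A. Interpolating sets

Let $q$ be prime. A set $S\subseteq\mathbb F_q^m$ is *$d$-interpolating* if every function $S\to\mathbb F_q$ is the restriction of a polynomial of total degree at most $d$. Equivalently, the evaluation functionals $\mathrm{ev}_a$, $a\in S$, are linearly independent on those polynomials. The property passes to subsets.

**Lemma 6.1 (Extending interpolating sets).** *Let $d<q$ and let $S\subseteq\mathbb F_q^m$ be $d$-interpolating. Then:*

*(i) $S\cup T$ is $2d$-interpolating whenever $|T|\le d$;*

*(ii) if $\mathbf B\subseteq\mathbb F_q^m\setminus S$ is $p$-random, then $S\cup\mathbf B$ fails to be $d$-interpolating with probability at most $pq^m(|S|+pq^m)/\binom{m+d}{d}$.*

*Proof.* Regarding part (i), it suffices to show that adding a point $a$ to a $d'$-interpolating set $S'$ gives a $(d'+1)$-interpolating set. Otherwise $\mathrm{ev}_a=\sum_{b\in S'}c_b\,\mathrm{ev}_b$ in degree $d'+1$. For $b\in S'$, take a polynomial $Q$ of degree at most $d'$ that equals one at $b$ and zero on the rest of $S'$. Choose $i$ with $a_i\ne b_i$. Evaluating the identity on $(Z_i-a_i)Q(Z)$ gives $c_b=0$. Hence $\mathrm{ev}_a=0$, which is false on the constant $1$.

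Regarding part (ii), let $\mathrm{cl}(Y)$ consist of the points whose functionals are spanned by those of $Y$. Since $d<q$, there is a $d$-interpolating set of size $D=\binom{m+d}{d}$. Its translates are also $d$-interpolating, so each meets $\mathrm{cl}(Y)$ in at most $|Y|$ points. Averaging over translates gives $|\mathrm{cl}(Y)|\le q^m|Y|/D$, a bound due to Nie and Wang [30].

If $S\cup\mathbf B$ is not $d$-interpolating, some $a\in\mathbf B$ lies in the closure of the other points. The probability of this is at most
$$\sum_{a\notin S}p\Pr\big[a\in\mathrm{cl}((S\cup\mathbf B)\setminus\{a\})\big]\le p\,\mathbb E|\mathrm{cl}(S\cup\mathbf B)|\le\frac{pq^m(|S|+pq^m)}{D}.\qquad∎$$

### B. The classification task

Fix $\ell$ and let $q$ be a sufficiently large prime. Implied constants may depend on $\ell$. For $j=0,\dots,\ell$, put $m_j=(15\ell)^{\ell-j}$ and $\Omega_j=\mathbb F_q^{m_j}$. The input coordinates are indexed by $\Omega_0$. Set
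$$r=q^{m_0},\qquad d=\lceil q^{1/(3\ell)}\rceil,\qquad \gamma=\frac1{4\ell m_0}.$$

For $j=1,\dots,\ell$, let $P_j:\Omega_j\to\mathbb F_q^{m_{j-1}-m_j}$ be independent, uniformly random polynomial maps of degree at most $2d$. Define injections
$$\pi_j:\Omega_j\to\Omega_{j-1},\quad \pi_j(a)=(a,P_j(a)),\qquad \Pi_j=\pi_1\circ\dots\circ\pi_j,$$
with $\Pi_0$ the identity. The sets $R_j=\Pi_j(\Omega_j)$ form a tower $\Omega_0=R_0\supset R_1\supset\dots\supset R_\ell$.

Put $p_j=q^{1+m_j-m_{j-1}}$ and $S_\ell=\emptyset$. For $j=\ell,\dots,1$ in turn, draw a $p_j$-random subset $B_j$ of $\Omega_{j-1}\setminus\pi_j(S_j)$, and let
$$S_{j-1}=\pi_j(S_j)\cup B_j,\qquad N_j=\Pi_{j-1}(B_j).$$
The sets $N_j$ are disjoint, and $\Pi_j(S_j)=\bigcup_{i>j}N_i$. Define
$$x^+=\epsilon\sum_{j=1}^\ell\mathbf 1_{R_j},\qquad x^-=\epsilon\sum_{j=1}^\ell j\,\mathbf 1_{N_j}.$$
The positive class is distributed as $x^+$. The negative class is distributed as $x^-$, conditioned on its support $S_0$ being $d$-interpolating.

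We need two facts. First, the $q$ points of $R_\ell$ are parametrized by univariate polynomials of degree at most $(2d)^\ell$. The restrictions to $R_\ell$ of polynomials of degree at most $d$ therefore span a space of dimension at most $d(2d)^\ell+1<q$. So
$$R_\ell\text{ is never }d\text{-interpolating}. \tag{6.1}$$

Second, if $S_j$ is $d$-interpolating, then so is $\pi_j(S_j)$, by polynomials in the first $m_j$ variables. Moreover,
$$p_jq^{m_{j-1}}\le q^{2m_j},\qquad \mathbb E|S_j|\le\ell q^{2m_j},\qquad \binom{m_{j-1}+d}{d}\ge\frac{d^{m_{j-1}}}{m_{j-1}!}\ge\frac{q^{5m_j}}{m_{j-1}!}.$$
Applying Lemma 6.1(ii) for $j=\ell,\dots,1$ gives
$$\Pr[S_0,\dots,S_\ell\text{ are all }d\text{-interpolating}]=1-O(1/q). \tag{6.2}$$

### C. Proof of Theorem 3.4(i)–(iii)

Regarding part (i), let $\chi(\xi)=1$ if $\xi\subseteq\Omega_0$ is not $d$-interpolating, and $\chi(\xi)=0$ otherwise. This function is monotone, and Gaussian elimination computes it with $r^{O(1)}$ NOR gates. Replacing each gate by $\mathrm{ReLU}(1-a-b)$ gives a network $\widehat\chi:[0,1]^r\to[0,1]$ that agrees with $\chi$ on Boolean inputs.

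Let $\rho=1/2-\epsilon$, and divide $[\rho,1-\rho]$ into $4r$ equal intervals. Let $\xi^t(x)$ apply to each coordinate the ramp that rises from $0$ to $1$ across the $t$-th interval. A ramp is a difference of two ReLUs. Define
$$f_0(x)=\frac1{4r}\sum_{t=1}^{4r}\widehat\chi(\xi^t(x))\in[0,1]. \tag{6.3}$$
Each coordinate lies in the interior of at most one interval, so at least $3r$ of the vectors $\xi^t(x)$ are Boolean. Within distance $\rho$ of $x^+$, these vectors contain $R_\ell$, so $f_0\ge3/4$ by (6.1). Within distance $\rho$ of a negative data point, they are contained in $S_0$, so $f_0\le1/4$. Thus $f_0-1/2$ is the required classifier.

Regarding parts (ii) and (iii), let $k=\lceil r^\gamma\rceil=\lceil q^{1/(4\ell)}\rceil$ and $w=\lfloor d/4\rfloor$. By Theorem 5.2, the family $\mathcal C$ of certified boxes has complexity at most $2^{4k}$ in both cases, and $f<0$ on its members.

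*Step 1: absorbing the partition.* Let $J\subseteq\Omega_0$ and $a\in\{0,\epsilon,\dots,1\}^J$. Write $X^{J,a}$ for the box obtained from $X$ by replacing side $e$ with $\{a_e\}$ for each $e\in J$. Let $\mathcal C'$ consist of the boxes $X$ for which there is a pair $(J,a)$ with $|J|\le k$ such that

- $X^{J,a}\in\mathcal C$, and
- side $e$ of $X$ lies in $[a_e-\epsilon,a_e+\epsilon]$ for every $e\in J$.

This family is closed under taking sub-boxes. To build its circuit for $X\subseteq X'$, take for each $(J,a)$ the circuit of $\mathcal C$ for $X^{J,a}\subseteq(X')^{J,a}$. Encode each side condition by $-1$ if it holds and $1$ otherwise, which is monotone in $\xi_e$. Take the maximum of the circuit output and these values, and then the minimum over $(J,a)$. The result is well-posed, because its feedback components are separate well-posed circuits. There are at most $r^{2k}$ pairs, so $\mathcal C'$ has complexity at most
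$$r^{2k}(2^{4k}+k+1)\le r^{3k}\le2^w.$$

*Step 2: intermediate boxes.* For $j=0,\dots,\ell$, let $H_j$ be the random box whose side $e$ is
$$\begin{cases}[(i-1)\epsilon,\ i\epsilon]&\text{if }e\in N_i\text{ for some }i>j,\\ \{\min(x_e^+,\ j\epsilon)\}&\text{otherwise.}\end{cases}$$

At one end, $H_\ell=\{x^+\}$. If $H_\ell\in\mathcal C'$, then $f$ is negative somewhere within distance $\epsilon$ of $x^+$.

At the other end, $H_0$ lies in the ball of radius $\epsilon$ around $x^-$. If $2^k$ members of $\mathcal C$ cover this ball, one of them contains at least a $2^{-k}$ fraction of the vertices of $H_0$. Being a box, it then contains a face of $H_0$ of codimension at most $k$. This face witnesses $H_0\in\mathcal C'$.

By (6.2), the certified accuracy is therefore at most
$$\tfrac12\Pr[H_\ell\notin\mathcal C']+\tfrac12\Pr[H_0\in\mathcal C']+O(1/q). \tag{6.4}$$

*Step 3: descending one level.* Fix $j\ge1$. Condition on all $P_i$ with $i\ne j$, all $B_i$ with $i>j$, and the restriction of $P_j$ to $S_j$. This determines $R_0,\dots,R_{j-1}$, the sets $N_i$ with $i>j$, and
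$$\Gamma=\Omega_{j-1}\setminus\pi_j(S_j).$$
The map $P_j$ remains uniform subject to its values on $S_j$, and $B_j$ is $p_j$-random in $\Gamma$.

Let $X$ have side $[(i-1)\epsilon,i\epsilon]$ on $N_i$ for $i>j$, and side $\{\min(x_e^+,(j-1)\epsilon)\}$ elsewhere. Obtain $X'$ by enlarging the sides in $\Pi_{j-1}(\Gamma)$ from $\{(j-1)\epsilon\}$ to $[(j-1)\epsilon,j\epsilon]$. Both boxes are determined by the conditioning. Identifying $\Gamma$ with $\Pi_{j-1}(\Gamma)$ and writing $\mathbf A=\pi_j(\Omega_j\setminus S_j)$, we have
$$H_j\subseteq X[\mathbf A],\qquad H_{j-1}=X[B_j]. \tag{6.5}$$

Suppose that $S_j$ is $d$-interpolating, and let $T\subseteq\Gamma$ have at most $4w\le d$ points. The event $T\subseteq\mathbf A$ is impossible unless these points project to distinct points of $\Omega_j\setminus S_j$. In that case, Lemma 6.1(i) shows that the values of $P_j$ at the projections are conditionally independent and uniform. Hence
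$$\Pr[T\subseteq\mathbf A]\le q^{-(m_{j-1}-m_j)|T|}=(p_j/q)^{|T|}.$$

Theorem 4.2 now applies to the circuit of $\mathcal C'$ for $X\subseteq X'$, with inputs outside $\Gamma$ set to zero and $\tau=1/q$. Its error is $\delta+2^{1-w}=O(q^{-1/2})$. Using (6.5), closure under sub-boxes and (6.2), and averaging over the conditioning, we obtain
$$\Pr[H_j\notin\mathcal C']\le\Pr[X[\mathbf A]\notin\mathcal C']\le\Pr[H_{j-1}\notin\mathcal C']+O(q^{-1/2}).$$
Summing over $j$ bounds (6.4) by $1/2+O(q^{-1/2})$, which is at most $1/2+r^{-\gamma}$ for large $q$. ∎

## VII. Weight-Tied vs. Implicit Neural Networks

In this section, we drop well-posedness and fix the initial state. We adapt the sum of bump functions used by Baader, Mirman and Vechev [9], and generate its exponentially many terms one after another.

**Theorem 7.1 (Nearly tight weight-tied networks).** *Let $f:[0,1]^r\to[0,1]$ be a ReLU FFNN with rational parameters and description length $L$, and let $\eta\in(0,1)$. There is a weight-tied ReLU network with $\mathrm{poly}(L,\log(1/\eta))$ neurons whose IBP bounds on every box $X\subseteq[0,1]^r$ become constant after finitely many layers and then satisfy*
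$$\min_Xf-\eta\le\underline y\le\overline y\le\max_Xf+\eta.$$
*In particular, its final output differs from $f$ by at most $\eta$.*

*Proof. Step 1: a large feedforward network.* Let $m=\lceil2/\eta\rceil$. The map $f$ has an $\ell_\infty$ Lipschitz bound $\Lambda\le2^{\mathrm{poly}(L)}$. Choose a dyadic grid in $[0,1]^r$ whose spacing $\Delta$ has polynomial bit length and satisfies $\Lambda\Delta\le1/m$. For $k=1,\dots,m$, let $\mathcal Y_k$ consist of the boxes $Y=[\underline a,\overline a]$ with corners on the grid such that $f\ge k/m$ at every grid point of $Y$. Define
$$\varphi_Y(x)=\mathrm{ReLU}\Big(1-\frac1\Delta\sum_i\big(\mathrm{ReLU}(\underline a_i-x_i)+\mathrm{ReLU}(x_i-\overline a_i)\big)\Big),$$
$$g_k(x)=\mathrm{ReLU}\Big(1-\sum_{Y\in\mathcal Y_k}\varphi_Y(x)\Big),\qquad y=1-\frac1m\sum_{k=1}^mg_k(x). \tag{7.1}$$
On any box $X$, the IBP bounds of $\varphi_Y$ and $g_k$ lie in $[0,1]$.

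If $k\le m\min_Xf-1$, the smallest grid box $Y\supseteq X$ belongs to $\mathcal Y_k$. Then $\varphi_Y$ has bounds $[1,1]$, and $g_k$ has bounds $[0,0]$.

If $k>m\max_Xf+2$, every $Y\in\mathcal Y_k$ is separated from $X$ by at least $\Delta$ in some coordinate. Otherwise, a grid point of $Y$ would be within $2\Delta$ of $X$ and would have $f<k/m$. Then all these $\varphi_Y$ have bounds $[0,0]$, and $g_k$ has bounds $[1,1]$.

Counting the values of $k$ in the two cases gives $\underline y\ge\min_Xf-2/m$ and $\overline y\le\max_Xf+2/m$.

*Step 2: an input-independent controller.* A Turing machine can enumerate $\mathcal Y_1,\dots,\mathcal Y_m$ in polynomial space, by evaluating $f$ exactly at grid points. For each $Y\in\mathcal Y_k$, let it write $\underline a,\overline a$ in binary at fixed tape positions, idle for one step, and then spend one step in a marked state, signaled by $\omega_1=1$. After each $\mathcal Y_k$, let it spend one step in a second marked state, signaled by $\omega_2=1$. The signals are otherwise zero and occur at least two steps apart. At the end, the configuration stays fixed.

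Encode configurations so that the next symbol in each cell depends on three adjacent cells. For each cell and each triple of symbols, use one neuron that applies ReLU to the sum of the three symbol indicators minus two. The indicator of each next symbol is a sum of these neurons, which is absorbed into $W$. One further neuron equals zero at time $0$ and one afterwards; it supplies the initial configuration. Thus $\underline a,\overline a,\omega_1,\omega_2$ are affine functions of polynomially many neurons. These neurons receive nothing from $x$, so their IBP bounds have zero width.

*Step 3: accumulation.* Let $M$ be the number of grid boxes. Add neurons with the simultaneous updates
$$\begin{aligned}
e_i^-&\leftarrow\mathrm{ReLU}(\underline a_i-x_i),& e_i^+&\leftarrow\mathrm{ReLU}(x_i-\overline a_i),\\
\varphi&\leftarrow\mathrm{ReLU}\Big(\omega_1-\tfrac1\Delta\textstyle\sum_i(e_i^-+e_i^+)\Big),& u&\leftarrow\mathrm{ReLU}(u+\varphi-M\omega_2),\\
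g&\leftarrow\mathrm{ReLU}(\omega_2-u),& u'&\leftarrow\mathrm{ReLU}(u'+g),
\end{aligned}$$
and output $1-u'/m$.

The bounds of $\varphi$ are $[0,0]$ except just after a signal $\omega_1$, when they equal those of $\varphi_Y$. The neuron $u$ adds these bounds. Just after a signal $\omega_2$, the bounds of $g$ equal those of $g_k$, and those of $u$ are reset to $[0,0]$ because $\overline u\le M$. At all other times $g$ has bounds $[0,0]$. Hence $u'$ accumulates exactly the bounds of $\sum_kg_k$. Once the machine halts, the bounds become constant and agree with those of (7.1). ∎

Theorem 3.4(iv) follows by applying Theorem 7.1 to the network (6.3) with $\eta=1/8$ and subtracting $1/2$ from the output.

**Remark 7.2 (Comparison of the two perspectives).** When $|W|$ has spectral radius below one, the embedded network is at least as sharp as IBP on the weight-tied network with the same weights [1, Theorem 6.2]. Without that restriction, the weight-tied class is exponentially more succinct for certification than the well-posed implicit class. The saving is in size only. Theorem 3.4(ii), applied to the unrolled network, shows that the network in part (iv) must use exponentially many layers.

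## VIII. Conclusion

We proved exponential lower bounds for monotone real circuits with feedback and applied them to interval reachability. The results show that (i) well-posed implicit layers cannot close the gap between robustness and interval-certified robustness, (ii) input partitioning cannot close it, nor can weaker well-posedness conditions for ReLU networks, and (iii) the gap in size vanishes when a fixed initial state replaces uniqueness of the equilibrium.

The task is a worst-case construction, and the exponent $\gamma=1/(4\ell(15\ell)^\ell)$ is small and has not been optimized. The lower bounds do not cover verifiers based on linear or semidefinite relaxations, or those that branch on hidden neurons.

## References

[1] A. Davydov, S. Jafarpour, M. Abate, F. Bullo, and S. Coogan. Comparative analysis of interval reachability for robust implicit and feedforward neural networks. arXiv:2204.00187, 2022.

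[2] S. Jafarpour, M. Abate, A. Davydov, F. Bullo, and S. Coogan. Robustness certificates for implicit neural networks: A mixed monotone contractive approach. *L4DC*, 2022.

[3] S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

[4] L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai. Implicit deep learning. *SIAM J. Math. Data Sci.*, 2021.

[5] E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

[6] M. Revay, R. Wang, and I. R. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.

[7] S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

[8] C. Wei and J. Z. Kolter. Certified robustness for deep equilibrium models via interval bound propagation. *ICLR*, 2022.

[9] M. Baader, M. Mirman, and M. Vechev. Universal approximation with certified networks. *ICLR*, 2020.

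[10] Z. Wang, A. Albarghouthi, G. Prakriya, and S. Jha. Interval universal approximation for neural networks. *POPL*, 2022.

[11] M. Mirman, M. Baader, and M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.

[12] A. Harapanahalli, S. Jafarpour, and S. Coogan. Contraction-guided adaptive partitioning for reachability analysis of neural network controlled systems. *IEEE CDC*, 2023.

[13] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, and K. Sreenivasaiah. On the complexity of hazard-free circuits. *J. ACM*, 2019.

[14] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 1988.

[15] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Dokl.*, 1985.

[16] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, 1997.

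[17] A. Haken and S. A. Cook. An exponential lower bound for the size of monotone real circuits. *J. Comput. System Sci.*, 1999.

[18] K. Nakayama and A. Maruoka. Loop circuits and their relation to Razborov's approximation model. *Inform. and Comput.*, 1995.

[19] B. P. Cavalar and I. C. Oliveira. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117, 2025.

[20] A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

[21] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[22] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.*, 1955.

[23] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.

[24] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 2021.

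[25] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

[26] A. E. Andreev. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Math. Dokl.*, 1985.

[27] B. P. Cavalar, M. Kumar, and B. Rossman. Monotone circuit lower bounds from robust sunflowers. *Algorithmica*, 2022.

[28] A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Inform. Process. Lett.*, 1997.

[29] M. A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

[30] Z. Nie and A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A*, 2015.
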